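# Rigidity of Bayesian Neural Networks on Curved Data Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian neural networks (BNNs) have been argued to resist gradient-based attacks because each trained network has a *twin*, with the same outputs on the data manifold and the opposite normal gradient. We ask how large a network must be for such twins to exist. On curved manifolds no finite size is enough: two networks that agree on an algebraic or trigonometric arc agree on its whole affine hull. This holds for all depths, widths and weights, and for any mixture of tanh, sigmoid, softplus, SiLU, GELU and Mish units. A finite BNN therefore learns the normal gradient of the network that generated its data, and inherits its adversarial examples. We then let the width grow with the sample size $N$. For shallow ReLU networks on curves, averaging of the gradient along the principal normal begins at width $N^{1/4}$, up to a logarithm.

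## 1 Introduction

Training data constrain a predictor on the data manifold, while an attacker may move off it. Carbone et al. [1] proposed that Bayesian inference turns this gap into a defence. Their Lemma 2 says that, in the overparametrized limit, a network can be modified so that its outputs on the manifold stay the same while its normal gradient at a given point changes sign. The two networks have equal likelihood, and their gradients should cancel in the posterior average.

The modified network is obtained by building a smooth function and appealing to universal approximation. This leaves a basic question: *at what size does a network acquire such a twin?* Approximate agreement is a weaker property, because with enough data the likelihood detects any fixed error on the manifold.

We answer the question for exact twins, and we locate the width at which approximate twins begin to matter. Our contributions are:

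- A rigidity theorem. The values of a finite network on one algebraic or trigonometric arc determine it on the affine hull of the arc. This gives an exact description of the gradients that twins can have (Theorem 1, Corollary 1).
- The large-data limit of the expected loss gradient of a finite BNN, and accurate BNNs on which an arbitrarily weak gradient attack succeeds at every data point (Theorem 2, Corollary 2).
- A threshold at width $N^{1/4}$ for shallow ReLU BNNs on curves. Below it, averaging removes nothing from the gradient along the principal normal. Above it, up to a logarithm, averaging removes as much as at infinite width (Theorem 3).

**Related Work.** Anders et al. [2] showed that a smooth function can have its normal gradient changed without changing its values on the manifold. Bortolussi et al. [3] used this for infinitely wide networks, and proved cancellation in the Gaussian process limit when the manifold is a subspace. Feng et al. [4] attacked BNNs successfully in experiments, without contesting the limiting theory.

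Fefferman [5] and Vlačić and Bölcskei [6] identify a deep tanh network from its values on the whole input space. Sontag [7] and Grohs and Trödler [8] use finitely many generic inputs. Inputs on a prescribed lower-dimensional manifold are not generic, so these results do not cover them. Theorem 1 supplies the step from the manifold to the ambient space.

For polynomials in $e^{x_1},\dots,e^{x_d}$ and algebraic arcs, Theorem 1 follows from the Ax–Lindemann theorem. Our proof uses the differential forms of Ax [9] and Rosenlicht [10], and an induction in the tradition of Risch [11] and Macintyre [12]. Lemma 1 is related to the Ax–Schanuel theorems of [13] and to the results of Jaoui and Kirby on the error function [14]. We prove it directly. The wide regime of Theorem 3 uses Bach's leverage-score method [15] and the Radon representation of ReLU networks [16].

## 2 Networks, Data Manifolds and Twins

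Let $\Phi$ be the standard normal distribution function. We define *gates* and *signals* as the smallest classes of real functions on $\mathbb R^d$ that satisfy two rules.

- Constants are gates. Sums and products of gates are gates. If $u$ is a signal, then $e^u$ and $\Phi(u)$ are gates.
- The functions $1,x_1,\dots,x_d$ are signals. Sums of signals are signals. A gate times a signal is a signal. The logarithm of an everywhere positive gate is a signal.

All these functions are real-analytic. If $u$ is a signal, then
$$S(u)=\frac1{1+e^{-u}}=e^{-\log(1+e^{-u})}$$
is a gate, and so are $\tanh u$ and $\operatorname{erf}u$. Softplus $\log(1+e^u)$, SiLU $uS(u)$, GELU $u\Phi(u)$ and Mish $u\tanh\log(1+e^u)$ are signals.

Thus every finite dense, convolutional or residual network built from these units computes a signal. So do unrolled LSTMs and GRUs, and softmax mixtures of such networks. In Theorems 1 and 2, *network* means any signal.

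A real-analytic map $\psi$ from an open ball in $\mathbb R^k$ to $\mathbb R^d$ is an *admissible patch* if there are real-analytic functions $\beta_1,\dots,\beta_p$ on the ball such that every $\psi_i$ and every $\beta_j$ is algebraic over
$$\mathbb R(t_1,\dots,t_k,\cos\beta_1,\dots,\cos\beta_p).$$
The case $p=0$ gives algebraic patches. A set is *admissible* if it contains the image of an admissible patch with the same affine hull.

Examples include spheres, the Half Moons, helices, the Swiss roll and the translation orbit of a trigonometric polynomial. Every semialgebraic set is a finite union of admissible sets [17, §2.9].

A *twin* of $f$ on a set $M$ is a network that equals $f$ on $M$. It may be larger than $f$. For a BNN with loss $L(x,w)$, we write $\langle\cdot\rangle$ for the posterior average given $N$ observations. As in [1], the Fast Gradient Sign Method (FGSM) of strength $\epsilon$ maps $x$ to $x+\epsilon\operatorname{sgn}\langle\nabla_xL(x,w)\rangle$.

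## 3 Rigidity of networks and of their posteriors

We state the main result first. Full proofs follow the references.

**Theorem 1.** *Two networks that agree on an admissible set agree on its affine hull.*

For example, the values of a network on an arbitrarily short piece of the curve $(t,t^2,\dots,t^d)$ determine it on all of $\mathbb R^d$.

**Independence along a curve.** The proof reads a network one operation at a time. Either the new function is redundant on the whole affine hull, or its restriction to the curve is algebraically independent of everything before it. The independence comes from the following inequality.

**Lemma 1.** *Let $v_1,\dots,v_r$ be complex-valued analytic functions of $t$ on an open interval, linearly independent over $\mathbb Q$ modulo constants. Let $u_1,\dots,u_m$ be real-valued, analytic and non-constant, with $u_i\ne\pm u_j$ for $i\neq j$. Then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C\big(t,\,v_i,\,e^{v_i},\,u_j,\,\Phi(u_j):i\le r,\ j\le m\big)\ge 1+r+m .$$

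Outside its gates, a network depends only linearly on $x$. Of all the equations that the curve satisfies, the network can therefore use only the affine ones.

**Which gradients can be reversed.** Let $M=M_1\cup\dots\cup M_K$, where each $M_k$ is admissible with affine hull $A_k$. For $x\in M$, let $V_x$ be the sum of the direction spaces of those $A_k$ that contain $x$.

**Corollary 1.** *The gradients at $x$ of the twins of $f$ on $M$ form exactly the set $\nabla f(x)+V_x^\perp$. Each is attained by adding skip connections and at most $3(K-1)$ units, with any one of the activations above.*

So the normal gradient can be reversed if and only if it is orthogonal to $V_x$. On a sphere or on the Half Moons, $V_x$ is the whole space, and no non-zero normal gradient can be reversed.

**The posterior at fixed size.** Fix an architecture $f(x,w)$, analytic on $\mathbb R^d\times\mathbb R^W$, that is a network for each $w$ and reads $x$ only through a dense first layer. Inputs are i.i.d. with compact admissible support $M$. We take them centred, so that the affine hull $A$ is a linear subspace. Let $P$ be the orthogonal projection onto $A$.

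Labels $y=\pm1$ have probability $S(yf^*(x))$, where $f^*=f(\cdot,w^*)$ is the *teacher*. The loss is $L=-\log S(yf)$. The prior is uniform on a centred Euclidean ball containing $w^*$. The architecture may be arbitrarily larger than the teacher requires.

**Theorem 2.** *For each closed ball $Q\subset A$ there is $\alpha>0$ such that almost surely, uniformly in $x\in Q$ and for either label,*
$$\big\langle|f(x,w)-f^*(x)|+|P\nabla_x f(x,w)-P\nabla f^*(x)|\big\rangle=O(N^{-\alpha}),$$
$$\langle\nabla_xL(x,w)\rangle=P\nabla_xL(x,w^*)+O(N^{-\alpha}).$$

Averaging removes the directions orthogonal to the span of the data, and no others.

**Corollary 2.** *Let inputs be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$. For all $0<\epsilon\le1/d$ and $\delta>0$ there is a one-hidden-layer tanh teacher with the following property. Take any one-hidden-layer tanh BNN at least as wide, with a prior as above. Almost surely, for all large $N$:*

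1. *its test accuracy exceeds $1-\delta$;*
2. *at every point of the sphere and for either label, FGSM of strength $\epsilon$ brings the predictive probability of that label below $\delta$.*

**The width at which averaging begins.** We now let the network grow with the data. Consider
$$f(x)=\frac1{\sqrt n}\sum_{j=1}^n a_j\,(w_j\cdot x+b_j)_+ ,$$
with independent standard Gaussian priors on all parameters. Let $M\subset\mathbb R^d$ be a finite union of disjoint, compact, embedded analytic arcs. Inputs are i.i.d. and uniform in arclength. Labels are the values of a network drawn from the prior, plus independent standard Gaussian noise.

Fix an interior point $x_0\in M$ of non-zero curvature, with principal normal $\nu$. Put $T=\partial_\nu f(x_0)$. The mean square normal gradient removed by averaging is
$$V(n,N)=\mathbb E\big[\langle T^2\rangle-\langle T\rangle^2\big].$$
Let $V_\infty$ be the variance of $T$ given $f|_M$ under the Gaussian process with the same covariance as $f$, which is the infinite-width prior.

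**Theorem 3.** *We have $V_\infty>0$. Let $N\to\infty$ and $n=n(N)\ge1$.*

1. *If $n/N^{1/4}\to0$, then $V(n,N)\to0$.*
2. *If $n/(N^{1/4}\log N)\to\infty$, then $V(n,N)\to V_\infty$.*

Between consecutive kinks, the second derivative of $f$ along the curve is the curvature times the normal derivative. Below the threshold the data resolve individual kinks, and the normal derivative can be read off between them. Above it, the network contains approximate twins that the data cannot tell apart.

## 4 Consequences and limitations

- The large-width and large-data limits do not commute on curved manifolds. Our results are consistent with the existence of twins at infinite width [1, 3]. Indeed, such a twin is what makes $V_\infty$ positive.
- In the plane the principal normal is the only normal direction. Theorem 3 therefore covers the whole normal gradient on the noiseless Half Moons curves, the geometry of the synthetic example in [1].
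- The manipulation of gradient explanations in [2] cannot be exact for the networks of Section 2 on an admissible set with full affine hull.
- Theorem 1 fails if two signals may be multiplied, because $|x|^2-1$ vanishes on the sphere. SwiGLU layers can multiply, since $u\,\mathrm{SiLU}(v)-u\,\mathrm{SiLU}(-v)=uv$.
- It is not enough for the activation to be analytic and transcendental. The Gaussian-activation network $e^{-x_2^2}-e\cdot e^{-x_1^2}$ vanishes on the hyperbola $x_1^2-x_2^2=1$. Some condition on the manifold is also needed, as the curve $x_2=\tanh x_1$ shows.
- Theorems 2 and 3 concern exact posteriors in well-specified models with noisy labels. The constants in Theorem 2 depend on the architecture and are not explicit, so it makes no prediction at practical sample sizes.

## 5 Conclusions

The normal gradient of a finite network is not a free parameter. On admissible manifolds, the values on the data fix it in every direction of the affine hull. Bayesian averaging in those directions must come from approximate twins, and so depends on how width compares with sample size. For shallow ReLU networks on curves the critical exponent is $1/4$. We have not removed the logarithm in Theorem 3, or found the exponent for deeper networks and higher-dimensional manifolds.

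---

# Supplementary background and proofs

## 6 Standard results used

Let $\mathbb K$ be the fraction field of the complex-valued analytic functions on an open interval, with derivation $'=d/dt$. Let $\Omega$ be its space of Kähler differentials over $\mathbb C$. The symbol $df$ denotes a formal differential in $\Omega$, and is in general different from $f'dt$.

**(F1)** [9, 10] Elements of $\mathbb K$ are algebraically independent over $\mathbb C$ if and only if their differentials are $\mathbb K$-linearly independent. There are an exterior derivative $d:\Omega\to\Lambda^2\Omega$, a $\mathbb K$-linear map $\iota$ with $\iota(a\,db)=ab'$, and a $\mathbb C$-linear map $\mathcal L$ with $\mathcal L(a\,db)=a'db+a\,d(b')$.

**(F2)** [10, Prop. 4] Let $c_k\in\mathbb C$ be linearly independent over $\mathbb Q$, and let $E_k\in\mathbb K^\times$ and $v\in\mathbb K$. If $\sum c_k\,dE_k/E_k+dv=0$, then every $E_k$ is constant.

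**(F3)** [18, Ch. VIII] Let $\mathbb C\subset\mathbb E,\mathbb F\subset\mathbb K$ be fields. Suppose a transcendence basis of $\mathbb E/\mathbb C$ is algebraically independent over $\mathbb F$. Then $\mathbb C$-linearly independent elements of $\mathbb F$ are $\mathbb E$-linearly independent.

**(F4)** (Łojasiewicz; [19, §6]) Let $\Delta$ and $R$ be analytic near a compact semianalytic set $X$. If $\Delta$ vanishes at every zero of $R$ in $X$, then $|\Delta|\le C|R|^c$ on $X$ for some $C,c>0$.

**(F5)** [20, Ch. VI, applied in charts] For $M$ as in Theorem 3, there is a bounded extension operator $H^2(M)\to H^{(d+3)/2}(\mathbb R^d)$.

**(F6)** [21, Thm. 3.1] Let $Y_j$ be i.i.d. vectors with $\|Y_j\|\le B$ and $\|\mathbb E\,Y_j\otimes Y_j\|\le1$. Then
$$\mathbb E\Big\|\frac1n\sum_{j\le n}Y_j\otimes Y_j-\mathbb E\,Y_1\otimes Y_1\Big\|\le CB\sqrt{\log n/n}$$
for $n\ge2$, whenever the right side is below $1$. The constant is absolute, so the bound also holds in a separable Hilbert space.

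## 7 Proofs

### Proof of Lemma 1

Call a form *flat* if $\mathcal L$ annihilates it. Flat forms that are independent over $\mathbb C$ are independent over $\mathbb K$. Indeed, take a shortest $\mathbb K$-relation with one coefficient equal to $1$. Applying $\mathcal L$ gives a shorter relation, so all the coefficients are constant.

*Step 1: exponentials.* For analytic $v$ put
$$\eta(v)=e^{-v}d(e^v)-dv.$$
This form is flat and closed, is additive in $v$, and is annihilated by $\iota$. Let $H$ be the complex span of all such forms.

The $\eta(v_i)$ are independent over $\mathbb C$. Suppose $\sum b_i\eta(v_i)=0$. Write $b_i=\sum_kn_{ik}c_k$, with integers $n_{ik}$ and $\mathbb Q$-independent $c_k$. By (F2), each $\exp(\sum_in_{ik}v_i)$ is constant. Hence all $n_{ik}$ vanish. The same argument shows that $\eta(v)=0$ only for constant $v$.

*Step 2: Gaussian integrals.* Put $\varphi_j=\Phi'(u_j)$ and
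$$\eta_j=\eta(-u_j^2/2)=\frac{d\varphi_j}{\varphi_j}+u_j\,du_j,\qquad \omega_j=d\Phi(u_j)-\varphi_j\,du_j,\qquad \chi_j=\omega_j-\Phi(u_j)\eta_j .$$
Direct computation gives $\iota\omega_j=0$, $\mathcal L\omega_j=u_j'\varphi_j\eta_j$ and $d\omega_j=-\varphi_j\eta_j\wedge du_j$. Therefore $\chi_j$ is flat and
$$d\chi_j=\eta_j\wedge\chi_j.$$

We claim that the $\chi_j$ are $\mathbb C$-independent modulo $H$. Otherwise choose
$$\chi=\sum_{j\in J}a_j\chi_j\in H$$
with $J$ non-empty and minimal, and all $a_j\ne0$. Say $1\in J$. Forms in $H$ are closed, so $\sum a_j\eta_j\wedge\chi_j=0$.

Any complex linear functional $\ell$ on the flat forms extends $\mathbb K$-linearly to $\Omega$. Contracting the last identity with $\ell$ gives $\sum a_j\ell(\eta_j)\chi_j\in H$. By minimality, $\ell(\eta_j)=\ell(\eta_1)$ for all $j\in J$. Since $\ell$ is arbitrary, $\eta_j=\eta_1$.

Write $u=u_1$. Step 1 now gives $u_j^2=u^2+c_j$ for constants $c_j$, and $c_j\ne0$ for $j\ne1$. Also $\eta_1\ne0$ and $\eta_1\wedge\chi=0$. Both forms are flat, so $\chi=b\eta_1$ with $b\in\mathbb C$.

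Set
$$G=\Big(b+\sum_{j\in J}a_j\Phi(u_j)\Big)\Big/\varphi_1.$$
We have $\varphi_j=e^{-c_j/2}\varphi_1$ and $du_j=(u/u_j)\,du$. The identity $\chi=b\eta_1$ therefore reads
$$dG=\Big(uG+a_1+\sum_{j\in J\setminus\{1\}}a_je^{-c_j/2}\frac u{u_j}\Big)du. \tag{1}$$
By (F1), $G$ is algebraic over $\mathbb C(u)$. In the finite extension $\mathbb C(u,G,u_j:j\in J)$, the bracket in (1) is the derivative of $G$ with respect to $u$.

Take the normalized trace down to $\mathbb C(u)$. It commutes with $d/du$. It annihilates $1/u_j$ for $j\ne1$, because $u^2+c_j$ is not a square in $\mathbb C(u)$. We obtain a rational function $G_0$ with
$$\frac{dG_0}{du}-uG_0=a_1\ne0.$$
A pole of $G_0$ would give a pole of the left side. A non-zero polynomial would give a left side of positive degree, and $G_0=0$ would give zero. This contradiction proves the claim.

*Step 3: counting.* Extend the $\eta(v_i)$ to a complex basis of $H$. This basis together with the $\chi_j$ is independent over $\mathbb C$, hence over $\mathbb K$. Since $\omega_j-\chi_j\in\mathbb KH$, the forms $\eta(v_i),\omega_j$ are $\mathbb K$-independent. They are annihilated by $\iota$, whereas $\iota(dt)=1$.

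So $dt,\eta(v_i),\omega_j$ are $1+r+m$ independent forms. They lie in the $\mathbb K$-span of the differentials of the listed generators, and (F1) finishes the proof. ∎

### Proof of Theorem 1

Let $f$ be the difference of the two networks. Composition with an affine map preserves signals, so we may assume that the affine hull is $\mathbb R^d$.

*Step 1: reduction to a curve.* Take an admissible patch $\psi$ whose image lies in the given set and spans $\mathbb R^d$ affinely. Each $\psi_i$ and $\beta_j$ satisfies a polynomial equation whose coefficients are polynomials in $t$ and the cosines. Shrink the domain to a ball on which the leading coefficients have no zeros. By analyticity, the affine hull does not change.

Choose a polygonal path in this ball through points whose images span $\mathbb R^d$ affinely. Replace it by a sufficiently close polynomial path in the ball. Composing with $\psi$ gives an admissible patch $\gamma$ of one variable, with $1,\gamma_1,\dots,\gamma_d$ linearly independent. Write $\bar h=h\circ\gamma$. We know that $\bar f=0$.

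Let $\mathbb F$ consist of the elements of $\mathbb K$ algebraic over $\mathbb C(t,\cos\beta_1,\dots,\cos\beta_p)$, where the $\beta_j$ are now restricted to the path. It contains every $\gamma_i$, $\beta_j$ and $e^{\mathrm i\beta_j}$. Let $\beta_1,\dots,\beta_q$ be a maximal subfamily that is $\mathbb Q$-independent modulo constants. Then $\operatorname{trdeg}_{\mathbb C}\mathbb F\le1+q$.

Suppose $v_1,\dots,v_r$ are *real* and $\mathbb Q$-independent modulo constants. They remain independent after we adjoin the imaginary functions $\mathrm i\beta_1,\dots,\mathrm i\beta_q$. For $u_j$ as in Lemma 1, that lemma gives
$$\operatorname{trdeg}_{\mathbb F}\mathbb F\big(v_i,e^{v_i},u_j,\Phi(u_j)\big)\ge r+m. \tag{2}$$

*Step 2: frames.* Consider four lists of real-analytic functions on $\mathbb R^d$:
$$\xi_1,\dots,\xi_a;\qquad z_1,\dots,z_b;\qquad\lambda_1,\dots,\lambda_r;\qquad u_1,\dots,u_m.$$
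Let $\mathcal G$ be the ring of real-analytic functions on $\mathbb R^d$ algebraic over $\mathbb R(\xi)$. Let $\mathcal S$ be the $\mathcal G$-module generated by $1$, the $x_i$ and the $z_k$. Call the lists a *frame* if:

- (a) the functions $\bar\xi,\bar z$ are algebraically independent over $\mathbb F$;
- (b) $\lambda_i,u_j\in\mathcal S$ and $e^{\lambda_i},\Phi(u_j)\in\mathcal G$;
- (c) the $\bar\lambda_i$ are $\mathbb Q$-independent modulo constants, and the $\bar u_j$ are non-constant and distinct up to sign;
- (d) $a+b=r+m$.

The empty lists form a frame. By (a), restrictions of elements of $\mathcal G$ are algebraic over $\mathbb R(\bar\xi)$. Hence restrictions of elements of $\mathcal S$ are algebraic over $\mathbb F(\bar\xi,\bar z)$.

*Step 3: in a frame, restriction is injective on $\mathcal S$.* A non-zero $g\in\mathcal G$ satisfies a non-trivial equation $\sum_i p_i(\xi)g^i=0$ with polynomials $p_i$. After dividing by a power of $g$, we may assume $p_0\neq0$. If $\bar g=0$, then $p_0(\bar\xi)=0$, contradicting (a). So restriction is injective on $\mathcal G$.

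Now let
$$s=g_0+\sum_ig_ix_i+\sum_kh_kz_k,\qquad g_i,h_k\in\mathcal G,$$
and suppose $\bar s=0$. The $\bar z_k$ are algebraically independent over the algebraic closure of $\mathbb F(\bar\xi)$ in $\mathbb K$, so every $\bar h_k=0$. This leaves $\bar g_0+\sum\bar g_i\gamma_i=0$. Applying (F3) with $\mathbb E=\mathbb C(\bar\xi,\bar g_0,\dots,\bar g_d)$ shows that every $\bar g_i=0$. Thus $s=0$.

*Step 4: a frame can absorb each operation.*

- *Exponential of $u\in\mathcal S$.* Suppose $\bar u=c+\sum q_i\bar\lambda_i$ with $c\in\mathbb R$ and $q_i\in\mathbb Q$. By Step 3 the same identity holds on $\mathbb R^d$, so $e^u\in\mathcal G$. Otherwise append $e^u$ to the first list and $u$ to the third.
- *$\Phi$ of $u\in\mathcal S$.* Suppose $\bar u$ is constant or equals some $\pm\bar u_j$. The same then holds on $\mathbb R^d$, and $\Phi(u)\in\mathcal G$ because $\Phi(-u)=1-\Phi(u)$. Otherwise append $\Phi(u)$ to the first list and $u$ to the fourth.
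- *Logarithm of a positive $g\in\mathcal G$.* Suppose $\log\bar g=c+\sum q_i\bar\lambda_i$ with $q_i\in\mathbb Q$. Then $g-\exp(c+\sum q_i\lambda_i)$ belongs to $\mathcal G$ and restricts to zero. So it is zero, and $\log g\in\mathcal S$. Otherwise append $\log g$ to both the second and the third list.

Whenever we append, (b), (c) and (d) persist. Moreover, all of $\bar\lambda_i,e^{\bar\lambda_i},\bar u_j,\Phi(\bar u_j)$ are algebraic over the enlarged field $\mathbb F(\bar\xi,\bar z)$. By (2) and (d), the transcendence degree of this field over $\mathbb F$ is at least its number of generators. So (a) persists too.

The ring $\mathcal G$ and the module $\mathcal S$ only grow, and they are closed under the remaining operations of Section 2. Since $f$ is built in finitely many steps, $f\in\mathcal S$ for some frame. Step 3 gives $f=0$. ∎

### Proof of Corollary 1

By Theorem 1, a twin agrees with $f$ on every $A_k$. The difference of their gradients at $x$ is therefore orthogonal to $V_x$.

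Conversely, let $v\perp V_x$ and start with $h(z)=v\cdot(z-x)$. This function vanishes on every $A_k$ containing $x$. For the chosen activation $\sigma$, pick $c$ with $\sigma'(c)\ne\sigma'(0)$. For each remaining $A_k$ in turn, take an affine function $\ell$ with $\ell|_{A_k}=0$ and $\ell(x)=c$, and replace $h$ by
$$\frac{\sigma(h+\ell)-\sigma(h)-\sigma(\ell)+\sigma(0)}{\sigma'(c)-\sigma'(0)}.$$
The new function vanishes wherever $h$ or $\ell$ does. Since $h(x)=0$, its gradient at $x$ is still $v$. After at most $K-1$ replacements, each using three units, $f+h$ is the required twin. ∎

### Proof of Theorem 2

Let $B$ be the closed prior ball. Let $R(w)=\mathbb E[L(x,w)-L(x,w^*)]$, the expectation being over a labelled example. The function $R$ is analytic because $M$ is compact. It is an averaged Kullback–Leibler divergence, so it is non-negative and vanishes exactly when $f(\cdot,w)=f^*$ on $M$. By Theorem 1, equality then holds on $A$.

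Apply (F4) on $Q\times B$ to $\Delta=|f-f^*|^2+|P\nabla_x(f-f^*)|^2$. For some $C,\alpha>0$ we get
$$|f-f^*|+|P\nabla_x(f-f^*)|\le C\,R(w)^{3\alpha}. \tag{3}$$

Let $R_N$ be the empirical version of $R$, and put $\varepsilon=N^{-1/3}$. The losses are uniformly bounded and Lipschitz in $w\in B$. Hoeffding's inequality on a $1/N$-net and the Borel–Cantelli lemma show that, almost surely, $\sup_B|R_N-R|\le\varepsilon$ for all large $N$.

The set $\{R\le\varepsilon\}$ has prior mass at least $c\varepsilon^W$, and the posterior density is proportional to $e^{-NR_N}$. Hence the posterior mass of $\{R>4\varepsilon\}$ is at most
$$\frac{e^{-3N\varepsilon}}{c\,\varepsilon^We^{-2N\varepsilon}}=O\big(N^{W/3}e^{-N^{2/3}}\big).$$
Together with (3), this proves the first estimate. Since $\nabla_xL=-yS(-yf)\nabla_xf$, it also proves the second estimate after projection by $P$.

Finally, multiply the first weight matrix on the right by the reflection $2P-I$. This preserves the prior and the likelihood. At $x\in A$ it reverses $(I-P)\nabla_xL$. That component therefore has posterior mean zero. ∎

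### Proof of Corollary 2

Let $\kappa,\Lambda>0$. By [22] there is a one-hidden-layer tanh network $f^*$ whose values and gradients on $\{|x|\le2\}$ are within $1$ of those of
$$\kappa x_1+\Lambda(|x|^2-1).$$
Theorem 2 applies with $P=I$.

For large $N$, the BNN predicts $\operatorname{sgn}x_1$ at every point of the sphere with $\kappa|x_1|\ge2$. This label is correct with probability at least $S(\kappa|x_1|-1)$. A large $\kappa$, chosen independently of $\Lambda$, gives the accuracy claim.

Take $\Lambda\ge8\sqrt d\,(\kappa+1)$. For large $N$, uniformly on the sphere, $\langle\nabla_xL\rangle$ is a positive multiple of $-yx+e$ with $\|e\|_1\le1/8$. Its sign vector $s$ satisfies $-y\,s\cdot x\ge3/4$. The attacked point $\tilde x=x+\epsilon s$ has $|\tilde x|\le2$ and
$$y(|\tilde x|^2-1)\le-\tfrac32\epsilon+d\epsilon^2\le-\epsilon/2.$$
Thus $yf^*(\tilde x)\le2\kappa+1-\Lambda\epsilon/2$. Choose $\Lambda$ so large that $S$ of this bound is below $\delta/2$, and apply the first estimate of Theorem 2. ∎

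### Proof of Theorem 3

Constants may depend on $M$ and $x_0$, but not on $n$ or $N$. Note that $V(n,N)$ is the least mean square error of any estimator of $T$ from the data.

**Part 1.** Parametrize the arc by arclength, with $\gamma(0)=x_0$ and $\gamma''(0)=\kappa\nu$, $\kappa>0$. Put
$$\varepsilon=n/N^{1/4},\qquad \ell=\sqrt\varepsilon/n.$$
Let $m$ be the least odd integer exceeding $n\varepsilon^{-1/4}$, and let $h=m\ell$. Then $m\to\infty$, $h\asymp\varepsilon^{1/4}\to0$ and $N\ell^4=\varepsilon^{-2}$. Divide $[0,h]$ into $m$ cells of length $\ell$.

*Kinks.* The functions $w\cdot\gamma+b$ form a finite-dimensional space of analytic functions on a compact interval. By compactness, its non-zero members have at most $B$ zeros, for some constant $B$.

A unit can have a kink in $[0,h]$ only if $|w_j\cdot x_0+b_j|\le h|w_j|$. Given $w_j$, this has probability at most $h|w_j|$. The number $J$ of such units therefore has $\mathbb EJ\le Cnh=o(m)$.

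Condition on the first layer. The process $\nabla f(\gamma(s))-\nabla f(x_0)$ is a sum of $B$ processes, which collect the first, second and later kinks of each unit. Each has independent centred increments, with expected total variance $O(h)$. Also $\mathbb E|\nabla f(x_0)|^2=d/2$. Kolmogorov's maximal inequality gives
$$\operatorname*{ess\,sup}_{0\le s\le h}\big|\nabla f(\gamma(s))\cdot\gamma''(s)-\kappa T\big|\to0\quad\text{in probability.}\tag{4}$$

*Cell statistics.* Split each cell into fifths. We have $N\ell\ge N^{3/4}$ for large $N$. By Chernoff's bound, with probability tending to one every fifth contains at least $q=\lfloor cN\ell\rfloor$ inputs, for a small constant $c>0$.

In cell $i$, form $q$ disjoint triples, each with one input from the first, third and last fifth. Let $Z_i$ be the average, over these triples, of twice the second divided difference of the labels with respect to $s$.

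As a measure, $(f\circ\gamma)''$ equals $\nabla f(\gamma)\cdot\gamma''\,ds$ plus atoms at the kinks. The atoms of unit $j$ are multiples of $a_j$. Twice a second divided difference integrates this measure against a triangular probability density. Hence
$$Z_i=\int p_i(s)\,\nabla f(\gamma(s))\cdot\gamma''(s)\,ds+\zeta_i,\tag{5}$$
where $p_i$ is a probability density on cell $i$, and $\zeta_i$ collects the atoms and the label noise.

Condition on the inputs and the first layer. Each $\zeta_i$ is then a centred Gaussian. In a cell without kinks its variance is at most $\sigma^2=C/(N\ell^5)$. With probability tending to one, $BJ\le m/2$, so at least half the cells have no kink.

*The median.* Work on this event. Fix $t>0$ and put $U=\sum_i\operatorname{sgn}(\zeta_i-t)$. Every summand has non-positive conditional mean, and the cells without kinks give
$$\mathbb EU\le-cm\min(1,t/\sigma).$$
Each $a_j$ affects at most $B$ summands, and the noise of each cell affects one. The Efron–Stein inequality gives $\operatorname{Var}U\le C(m+J)\le C'm$.

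Now $m\to\infty$ and $m/\sigma^2\asymp hN\ell^4\asymp\varepsilon^{-7/4}\to\infty$. By Chebyshev's inequality, $\mathbb P(U\ge0)\to0$. The same argument applies to the $-\zeta_i$, so the median of the $\zeta_i$ tends to zero in probability.

By (4) and (5), $\kappa^{-1}\operatorname{median}(Z_i)-T\to0$ in probability. The fourth moment of $T$ is bounded uniformly in $n$. Truncating the estimator at a fixed level, and then letting the level grow, gives $V(n,N)\to0$.

**Infinite width.** Let $\rho$ be the standard Gaussian law of $\theta=(w,b)$. Define
$$r_\theta(x)=(w\cdot x+b)_+,\qquad \tau(\theta)=(w\cdot\nu)\,\mathbf 1\{w\cdot x_0+b>0\}.$$
Let $\mu$ be the input law. Define $\mathcal A:L^2(\rho)\to L^2(\mu)$ by $\mathcal Ac=\int c(\theta)r_\theta\,d\rho$, and let $\tau_0$ be the projection of $\tau$ onto $\ker\mathcal A$. Gaussian conditioning gives $V_\infty=\|\tau_0\|^2$.

Fix a ball $\{|x|<R\}$ containing $M$. We claim that every $g\in H^{(d+3)/2}(\mathbb R^d)$ has on this ball a representation
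$$g=\int c(\theta)r_\theta\,d\rho,\qquad\|c\|_{L^2(\rho)}\le C\|g\|_{H^{(d+3)/2}}.\tag{6}$$
By density we may take $g$ to be a Schwartz function. Fourier inversion gives
$$g(x)=\int_{S^{d-1}}g_\omega(\omega\cdot x)\,d\omega,\qquad g_\omega(s)=C_d\int_{\mathbb R}\hat g(k\omega)|k|^{d-1}e^{\mathrm iks}\,dk.$$
Apply Taylor's formula to $g_\omega$ at $-R$. On the ball, it expresses $g$ as an affine function plus
$$\int_{S^{d-1}}\int_{-R}^R(\omega\cdot x-z)_+\,g_\omega''(z)\,dz\,d\omega.$$

By Plancherel, $\int\|g_\omega''\|_2^2\,d\omega\le C\|g\|^2_{H^{(d+3)/2}}$. Under the map $\theta\mapsto(w/|w|,-b/|w|)$, both $\rho$ and $|w|\rho$ have positive continuous densities. So the double integral has the form (6).

The coefficients of the affine function are at most $C\int(1+|\xi|)|\hat g(\xi)|\,d\xi\le C'\|g\|_{H^{(d+3)/2}}$. It has the form (6) as well, because $v\cdot(x,1)=\int2(v\cdot\theta)r_\theta(x)\,d\rho$. This proves the claim.

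Choose a smooth compactly supported $g$ that vanishes on $M$ and has $\partial_\nu g(x_0)\ne0$. Its coefficient $c$ lies in $\ker\mathcal A$, and $\int c\tau\,d\rho=\partial_\nu g(x_0)$. Therefore $V_\infty>0$.

**Part 2, upper bound.** For continuous $v$ on $M$, the estimator $N^{-1}\sum_iv(x_i)y_i$ has mean square error $\|\tau-\mathcal A^*v\|^2+O(1/N)$, uniformly in $n$. The infimum of the first term over $v$ is $V_\infty$. Hence $\limsup V(n,N)\le V_\infty$.

**Part 2, lower bound.** Put
$$\lambda=1/N,\qquad\mathcal K=\mathcal A\mathcal A^*,\qquad\mathcal K_n=\frac1n\sum_jr_{\theta_j}\otimes r_{\theta_j}.$$
We use the ridge identity, valid for any bounded operator $\mathcal B$:
$$\|(\mathcal B\mathcal B^*+\lambda)^{-1/2}e\|^2=\min_c\big(\|c\|^2+N\|e-\mathcal Bc\|^2\big).\tag{7}$$

On each arc, the derivative of $r_\theta$ has supremum and total variation at most $C|\theta|$. The $k$-th cosine coefficient of $r_\theta$ is therefore $O(|\theta|/(1+k^2))$. Truncating the cosine series at $k=N^{1/4}$ gives a function of squared $H^2(M)$ norm $O(|\theta|^2N^{1/4})$, with squared $L^2$ error $O(|\theta|^2N^{-3/4})$. By (F5), (6) and (7),
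$$\|(\mathcal K+\lambda)^{-1/2}r_\theta\|^2\le C|\theta|^2N^{1/4}.\tag{8}$$

Apply (F6) to $Y=(\mathcal K+\lambda)^{-1/2}r_\theta\,\mathbf 1\{|\theta|\le1\}$. Since $r_\theta$ is positively homogeneous in $\theta$, we have $\mathbb E\,Y\otimes Y=c_0\mathcal K(\mathcal K+\lambda)^{-1}$ for a constant $c_0\in(0,1)$. The hypothesis on $n$ implies $N^{1/4}\log n/n\to0$. So with probability tending to one,
$$\mathcal K_n+\lambda\succeq\tfrac{c_0}2(\mathcal K+\lambda).\tag{9}$$

For output weights $a\in\mathbb R^n$, write $f_a$ for the network with the sampled first layer, and $T(a)=\partial_\nu f_a(x_0)$. Put $a^0_j=\tau_0(\theta_j)/\sqrt n$.

Because $\mathcal A\tau_0=0$, the restriction of $f_{a^0}$ to $M$ is an average of i.i.d. centred functions. Both $\tau$ and all $\mathcal A^*v$ are positively homogeneous of degree one, hence so is $\tau_0$. In particular $\int\tau_0^2|\theta|^2d\rho<\infty$. By (8),
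$$\mathbb E\|(\mathcal K+\lambda)^{-1/2}f_{a^0}\|^2\le CN^{1/4}/n\to0.$$

Combine this with (9), and apply (7) to the operator $a\mapsto f_a$. We obtain $c\in\mathbb R^n$, depending only on the first layer, such that $\tilde a=a^0-c$ satisfies
$$|c|^2+N\|f_{\tilde a}\|^2_{L^2(\mu)}\to0\quad\text{in probability.}$$
By the law of large numbers, $|\tilde a|^2\to V_\infty$ and $T(\tilde a)\to\int\tau_0\tau\,d\rho=V_\infty$ in probability. The inputs are independent of $\tilde a$, so Markov's inequality also gives $\sum_if_{\tilde a}(x_i)^2\to0$ in probability.

Revealing the first layer can only decrease the least mean square error. Given the first layer, the model is linear and Gaussian, so
$$\operatorname{Var}(T\mid\text{data},\theta_1,\dots,\theta_n)=\max_a\Big(2T(a)-|a|^2-\sum_{i\le N}f_a(x_i)^2\Big).$$
Taking $a=\tilde a$ shows that this non-negative quantity is at least $V_\infty$ minus a term that tends to zero in probability. Hence $\liminf V(n,N)\ge V_\infty$. ∎
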